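\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bP}{\overline{\mathbb{P}}}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Tight Limits for Confidence Sequences\\ from One Betting Strategy at All Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One betting strategy gives confidence sequences for a bounded mean at every level $\delta$: discard a candidate mean once the wealth against it has reached $1/\delta$. The portfolio algorithms of Orabona and Jun work in this way. A strategy tuned to one level and one sample size can do better and match the Gaussian interval. We determine how much of this improvement is available to a strategy that must serve many levels. Say that a set at level $\delta$ has efficiency $\eta$ if it is as large as the Gaussian interval at level $\eta\delta$. We show that, for every strategy, the integral of the large-sample efficiency over $\ln(1/\delta)$ is at most a universal constant. Over wide ranges of small levels we find the sharp constant. It is $e^{1+c_K}$ when $K$ sample sizes are to be served, where $c_1=1$ and $c_{K+1}=1-e^{-c_K}$. Portfolios attain $e$ at all sample sizes together. So they can be improved by exactly a factor $e$ at one sample size, and by a factor tending to one as the number of sample sizes grows.
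\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider confidence sets for the common conditional mean of random variables $X_1,X_2,\dots\in[0,1]$, that is, for the number $\mu$ in
\begin{equation}
\label{eq:assumption}
\E[X_n\mid X_1,\dots,X_{n-1}]=\mu~.
\end{equation}
For each candidate $m$, a gambler starts with unit wealth and bets on the outcomes $X_n-m$. Let $W_n(m)$ be the wealth after $n$ rounds. By Ville's inequality, the sets
\begin{equation}
\label{eq:sets}
C_n(\delta)=\Big\{m\in(0,1):\ \max_{0\le i\le n}W_i(m)<1/\delta\Big\}
\end{equation}
contain $\mu$ for all $n$ with probability at least $1-\delta$.

\citet{OJ} let the gambler be a weighted portfolio, which is a mixture of constant bets. Their gambler is told neither the sample size nor $\delta$. Later strategies that are told both give narrower intervals \citep{VO}, down to the Gaussian width \citep{MR}. It is natural to read the difference as the price of time-uniformity. We show that nearly the same price is due at a single, known sample size, as soon as one strategy has to serve a wide range of levels.

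This is the ``balancing act'' between levels and sample sizes that \citet{Shafer} posed as a research problem. \citet{OJ} address two extremes of it, one sample and infinitely many. Our lower bounds cover all strategies, including those that depend on the order of the data, on $m$, and on the planned sample sizes. Our contributions are the following.
\begin{itemize}
\item We give an integral test that characterizes the large-sample width curves of single strategies, up to a universal factor in the level (Theorem~\ref{thm:test}). In particular, no strategy has the sub-Gaussian half-width $\sigma\sqrt{2\ln(A/\delta)/n}$ at all small levels, whatever the constant $A$.
\item We prove a finite-sample bound for Bernoulli data. Averaged over levels, the algorithm PRECiSE-CO96 of \citet{OJ} is optimal up to a constant factor in $\delta$, and every strategy trails the Clopper--Pearson interval by a factor of order $n$ (Theorem~\ref{thm:finite}).
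\item We find the exact trade-off over a wide range of levels and $K$ sample sizes (Theorem~\ref{thm:sharp}). The optimal strategy follows a portfolio and, shortly before each planned sample size, bets that the portfolio will set another record.
\end{itemize}
Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:def} gives the definitions. The results are stated in Sections~\ref{sec:test} and~\ref{sec:sharp} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:num} evaluates the constants, and Section~\ref{sec:disc} discusses what remains open.

\section{History and Related Work}
\label{sec:rel}

\paragraph{Strategies that ignore the level}
Mixtures of constant bets go back to \citet{Ville}. They were developed for boundary crossing by \citet{RS} and for investment by \citet{CO}. \citet{OJ} turn their regret into confidence sequences. \citet{AR} and \citet{Orabona} study the choice of the mixing distribution. We ask what can be gained by leaving this family altogether.

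\paragraph{Strategies that use the level}
At one fixed level, betting loses nothing: every valid sequential test can be reproduced by a wealth process \citep{RRLK,Clerico}. For a fixed-sample test, one takes the conditional probability of rejection divided by $\delta$ \citep{KvM}. For bounded means, strategies tuned to $n$ and $\delta$ were given by \citet{WSR}, \citet{VO}, and \citet{MR}. All of these constructions change when $\delta$ changes.

\paragraph{Final wealth and maximal wealth}
If \eqref{eq:sets} used only the final wealth, the trade-off between levels would follow from $\int_0^\infty\PP(W_n\ge x)\,dx\le1$. This is the classical theory of calibrators \citep{SSVV,VW}, and the attainability half of Theorem~\ref{thm:test} is an application of it. The running maximum obeys no such constraint, since $\PP(\max_iW_i\ge x)$ can be close to $1/x$ for all $x$. It can be converted into a final wealth only at a loss of more than a logarithmic factor \citep{SSVV,Dawid}, which is the size of the effect that we study. To our knowledge, the widths attainable with the running maximum had not been determined.

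\paragraph{Lower bounds}
\citet{SR} and \citet{DH} bound the width of valid procedures at a given level. \citet{Corenflos} finds an iterated-logarithm price for log-optimality across horizons. Bounds that hold one level at a time cannot detect the conflict between levels, because each level alone admits the Gaussian width.

\paragraph{Tools}
We use the identity of \citet{Pratt} between expected size and false coverage. Theorem~\ref{thm:finite} extends the redundancy bound of \citet{Rissanen} to the running maximum. That no strategy beats the log-optimal one by a large factor with high probability is the idea behind \citet{BC}. Lemma~\ref{lem:epochs} uses a martingale of the type introduced by \citet{AY}. Our bet on records is a discrete version of the martingale that \citet{NY} associate with the time of a maximum, combined with an Az\'ema--Yor transform.

\section{Setting and Definitions}
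\label{sec:def}

\paragraph{Strategies and designs}
A \emph{strategy} chooses fractions $\beta_n(m)\in[-\frac1{1-m},\frac1m]$ as measurable functions of $m$ and $X_1,\dots,X_{n-1}$. Its wealth is $W_n(m)=\prod_{i\le n}(1+\beta_i(m)(X_i-m))$. A star denotes the running maximum of a process. A convex combination of wealth processes is again one. An \emph{$F$-weighted portfolio} has wealth $\int\prod_{i\le n}(1+\beta(X_i-m))\,dF(\beta)$, where $F$ may depend on $m$. The algorithms of \citet{OJ} threshold lower bounds to such a wealth. Their intervals therefore contain sets of the form \eqref{eq:sets}, and our lower bounds apply to them.

A \emph{design} is a sequence of strategies indexed by a nominal sample size $N$. We evaluate it at \emph{looks} $t>0$, meaning after $\lfloor tN\rfloor$ samples. A design may depend on the looks and on the range of levels of interest, but the same design is used for every $\delta$. Its sets are valid under \eqref{eq:assumption} for every $N$.

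\paragraph{Efficiency}
Fix a nondegenerate law on $[0,1]$. Let $P^\mu$ be its exponential tilt with mean $\mu$, and let $\sigma^2(\mu)$ be the variance of $P^\mu$. The Bernoulli laws are an example. Fix a compact interval $I$ of attainable means, of arbitrarily small positive length. For i.i.d.\ data, with $|\cdot|$ denoting Lebesgue measure, define the standardized half-width
\[
z_N(t,\delta)=\frac1{|I|}\int_I\frac{\sqrt{tN}}{2\sigma(\mu)}\,\E^\mu\big|C_{\lfloor tN\rfloor}(\delta)\big|\,d\mu,
\qquad z(t,\delta)=\limsup_{N\to\infty}z_N(t,\delta)~.
\]
The average over $I$ prevents a design from profiting by guessing $\mu$. With $\bPhi$ the standard Gaussian tail, the \emph{efficiency} of the design is
\[
\eta(t,\delta)=2\bPhi(z(t,\delta))/\delta~.
\]
Thus, at level $\delta$ the design is as wide as the Gaussian interval at level $\eta\delta$. We omit $t$ when $t=1$.

\paragraph{The Brownian game}
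Let $B$ be a Brownian motion under $\PP_0$ in a filtration $(\F_s)$, on a bounded time interval containing the looks. Let $\PP_h$ have density $e^{hB_s-h^2s/2}$ on $\F_s$, and put $\bP=\int_{\mathbb R}\PP_h\,dh$, an infinite measure. A \emph{Brownian strategy} is a continuous nonnegative $\PP_0$-local martingale $W$ with $W_0=1$. Its half-width is
\[
z^W(t,\delta)=\tfrac12\sqrt t\;\bP(W^*_t<1/\delta)~.
\]
Lemma~\ref{lem:transfer} shows that designs and Brownian strategies attain the same half-widths, up to arbitrarily small errors.

\section{An Integral Test for the Width at All Levels}
\label{sec:test}

Our first result says that efficiency is a finite resource, to be divided among the levels.

\begin{theorem}
\label{thm:test}
\emph{(a)} There is a universal constant $C_0$ such that every design satisfies
\[
\int_0^1\eta(\delta)\,\frac{d\delta}{\delta}\le C_0~.
\]
\emph{(b)} Let $\alpha:(0,1]\to[0,1]$ be nondecreasing, with $\alpha(1)+\int_0^1\alpha(\delta)\delta^{-2}d\delta<1$. Then some design, not depending on the law of the data, has $\eta(\delta)\ge\alpha(\delta)/\delta$ for all $\delta$.
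\end{theorem}

The function $\delta\eta(\delta)$ is always nondecreasing and at most one. So the two parts match up to the factor $C_0+2$.

\begin{corollary}
Write $\ell=\ln(1/\delta)$.
\emph{(a)} For $J$ levels in $(0,1/2]$ with ratios at least $2$, the best possible value of their smallest efficiency is of order $1/J$.
\emph{(b)} For $A\in\mathbb R$, a design with $z(\delta)^2\le2\ell+\ln\ell+a\ln\ln\ell+A$ for all small $\delta$ exists if and only if $a>2$.
\end{corollary}
\begin{proof}
For (a), monotonicity shows that $[\delta_j,2\delta_j]$ contributes at least $\eta(\delta_j)/2$ to the integral. Hence $\sum_j\eta(\delta_j)\le2C_0$. Conversely, take $\alpha(\delta)=\max_j\delta_j\mathbf 1\{\delta\ge\delta_j\}/(J+1)$.
For (b), the stated half-width has efficiency of order $1/(\ell\ln^{a/2}\ell)$, which is integrable in $\ell$ exactly when $a>2$. In that case, use the corresponding $\alpha$ below a small level and keep it constant above.
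\end{proof}

For comparison, the Gaussian interval has $z^2=2\ell-\ln\ell+O(1)$, and Bernstein's inequality gives $z^2=2\ell+O(1)$. Neither is within reach of one strategy. The conflict is already present with two levels.

\begin{proposition}
\label{prop:two}
Every design has $\eta(\delta)\le1$, with equality for at most one $\delta\in(0,1)$.
\end{proposition}

\paragraph{Derivation of the test}
Suppose that the sample mean ends $z$ standard errors away from $m$. Evidence against $m$ then accumulates at a steady rate, to a total of about $z^2/2$. A wealth that is competitive at the end can only have been reached in the last few multiples of $N/z^2$ rounds. By that time, the final value of $z^2/2$ is known up to a constant. So the capital behind the crossing was placed on paths that are of use to only a bounded range of $\ln(1/\delta)$. Different levels need different capital, and there is one unit in total. Section~\ref{sec:proof_test} makes this precise.

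\subsection{A Finite-Sample Version}

\citet{OJ} compare PRECiSE-CO96 with the interval of \citet{CP} on Bernoulli data. We show that, on average over levels, no strategy closes the gap between them. For sets $C(\delta)$ computed from $N$ Bernoulli$(\mu)$ samples, define
\[
\mathcal A=\int_0^1\Big(1-\int_0^1\E^\mu|C(\delta)|\,d\mu\Big)\frac{d\delta}\delta~.
\]
This is the area above the curve of average size against $\ln(1/\delta)$, so larger is better.

\begin{theorem}
\label{thm:finite}
For every $N\ge2$, every strategy has $\mathcal A\le\frac N2-\frac12\ln N+8$. PRECiSE-CO96 has $\mathcal A\ge\frac N2-\frac12\ln N-\ln2$. The Clopper--Pearson interval has $\mathcal A\ge\frac N2+\frac12\ln N-4$.
\end{theorem}

Running a procedure at level $\delta/b$ in place of $\delta$, for $b\ge1$, lowers $\mathcal A$ by at most $\ln b$. Hence, if a strategy at each level $\delta$ is on average no wider than Clopper--Pearson at level $\delta/b$, then $b\ge e^{-12}N$. This holds even if the strategy knows $N$.

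\section{Sharp Constants and the Optimality of Portfolio Algorithms}
\label{sec:sharp}

We now spread the efficiency over a wide range of small levels and allow several looks. Let $q$ be a positive continuous function on $[u_1,u_2]\subset(0,\infty)$. A family of designs indexed by $L\to\infty$ \emph{attains the profile $q$ at look $t$} if
\[
\eta\big(t,e^{-Ltu}\big)\ge(1-o(1))\,\frac{q(u)}{Lt}\qquad\text{uniformly in }u\in[u_1,u_2]~.
\]
The integral of the right side over $\ln(1/\delta)$ tends to $\kappa:=\int q$. The variable $u$ is proportional to $\ln(1/\delta)/n$, the quantity that determines the best constant bet. Define
\[
c_1=1,\qquad c_{K+1}=1-e^{-c_K}~.
\]
Since $1/c_{K+1}-1/c_K\to1/2$, we have $c_K\sim2/K$.

\begin{theorem}
\label{thm:sharp}
Fix looks $0<t_1<\dots<t_K$.
\begin{itemize}
\item[\emph{(a)}] If $\kappa>e^{1+c_K}$, no family of designs attains $q$ at all $K$ looks.
\item[\emph{(b)}] If $\kappa<e^{1+c_K}$, some family of designs, not depending on the law of the data, attains $q$ at all $K$ looks.
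\item[\emph{(c)}] If $\kappa<e$, some family of $F$-weighted portfolios, with $F$ scaled by $1/(\sigma(m)\sqrt N)$, attains $q$ at every look $t>0$.
\end{itemize}
\end{theorem}

So, in this regime, the balancing act reduces to the choice of a density for $\ln(1/\delta)/n$. Its shape is free, and its total mass depends only on the number of looks. The spacing of the looks plays no role. A portfolio can be improved by the factor $e^{c_K}$ and no more. If infinitely many looks are to be served, it cannot be improved by any constant factor.

\paragraph{Derivation of the constants}
The final wealth of a portfolio attains $\kappa=1$. Under the alternative, its log wealth has a maximum that exceeds its final value by an approximately exponential variable with mean one. Taking running intersections therefore gains a factor $e$.

Any other wealth is the portfolio's wealth times a process $V$ that is a supermartingale under the mixture of alternatives. The logarithm of $V^*$ has mean at most one, so at most one more factor $e$ is available. To collect it, $V$ must peak when the portfolio does. This can be arranged without seeing the future. At each record of the portfolio, we stake a fraction $\gamma$ of $V$ on the event that another record occurs before the look. The bet is won every time except the last. On average, $\ln V$ rises by $\gamma$ up to the peak and then changes by $\ln(1-\gamma)$. Equalizing the gain across the looks gives the recursion for $c_K$.

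\begin{remark}[Knowing the level or knowing the sample size?]
A strategy that knows both has efficiency close to one. Among strategies that serve a whole profile $q$, efficiency is of order $1/\ln(1/\delta)$, and knowing the sample size changes it only by the factor $e$.
\end{remark}

\section{Proof of Our Results}
\label{sec:proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Reduction to the Brownian Game}

\begin{lemma}
\label{lem:transfer}
Fix a finite set of looks.

\emph{(a)} Let $\eps>0$. For all large $N$ and every strategy, there is a Brownian strategy $W$ with $z^W(t,(1+\eps)\delta)\le z_N(t,\delta)+\eps$ for all looks $t$ and all $\delta\in[\eps,1)$.

\emph{(b)} Let $W$ be a Brownian strategy in the natural filtration of $B$. Some design, not depending on the law of the data, has $z(t,\delta)\le z^W(t,\delta')$ for all looks $t$ and all $0<\delta'<\delta<1$.
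\end{lemma}
\begin{proof}
(a) Fix $R$ large and then $\eps'$ small. Let $m\in I$ and $\sigma=\sigma(m)$. Skorokhod's embedding realizes i.i.d.\ samples from $P^m$ as $X_n-m=\sigma\sqrt N(B'_{T_n}-B'_{T_{n-1}})$, where $B'$ is a Brownian motion. Each step is the exit of the scaled increment from an independently drawn subinterval of $[-m,1-m]$. The differences $T_n-T_{n-1}$ are i.i.d.\ with mean $1/N$ and variance $O(N^{-2})$, uniformly in $m$. Therefore
\[
W'_s=W_{n-1}(m)\big(1+\beta_n(m)\sigma\sqrt N(B'_s-B'_{T_{n-1}})\big),\qquad T_{n-1}\le s\le T_n,
\]
is a continuous nonnegative local martingale. Put $B_s=B'_{(1+\eps')s}/\sqrt{1+\eps'}$ and $W''_s=W'_{(1+\eps')s}$. Let $n=\lfloor tN\rfloor$. With probability tending to one, $T_n\le(1+\eps')t$. In that case $(W'')^*_t<1/\delta$ implies $m\in C_n(\delta)$.

For $|h|\le R$, let $\mu(h)$ be the mean of the tilt of $P^m$ with parameter $h/(\sigma\sqrt N)$. The likelihood ratio of $n$ samples is $\exp(hB'_{T_n}-h^2t/2+o(1))$ and is bounded in $L^2$. Its $L^1$ distance from $e^{hB_t-h^2t/2}$ thus vanishes as $N\to\infty$ and then $\eps'\to0$. In this limit,
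\[
P^{\mu(h)}(m\in C_n(\delta))\ge\PP_h\big((W'')^*_t<1/\delta\big)-o(1),
\]
uniformly in $m$, $h$, $\delta$, and the strategy. Moreover, $\sqrt N\,d\mu(h)/\sigma(\mu(h))=(1+o(1))\,dh$, and $\mu(h)\in I$ unless $m$ is within $O(N^{-1/2})$ of an endpoint. Now draw $m$ uniformly from $I$ at time zero. Fubini's theorem gives
\[
z_N(t,\delta)\ge\tfrac12\sqrt t\int_{-R}^R\PP_h\big((W'')^*_t<1/\delta\big)\,dh-\eps/2~.
\]
Finally, take $W_s=(W''_s+\eps e^{-s/2}\cosh B_s)/(1+\eps)$. The event $W_t^*<1/((1+\eps)\delta)$ implies both $(W'')^*_t<1/\delta$ and $\cosh B_t\le e^{t/2}\eps^{-2}$. By the latter, the drifts $|h|>R$ contribute at most $\eps/2$ when $R$ is large.

(b) Fix $\eps\in(0,1/4)$ and finitely many levels. Stop $W$ at a value high enough not to affect these levels. By martingale representation, $(1-\eps)W+\eps$ is then the stochastic exponential of $\int a_s\,dB_s$, with $\E_0\int a_s^2ds<\infty$. Approximate $a$ in $L^2$ by a process that, on each cell of a finite time grid, is a bounded continuous function of the earlier grid values of $B$. The log wealths converge uniformly in probability under $\PP_0$, and hence under each $\PP_h$.

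We implement this elementary process on the data. Do not bet on the first $\lfloor\sqrt N\rfloor$ samples, and let $\hat\sigma$ be their standard deviation (or $1$ if it is zero). Afterwards, substitute $\sum_{i\le sN}(X_i-m)/(\hat\sigma\sqrt N)$ for $B_s$ and bet $a_s/(\hat\sigma\sqrt N)$, clipped to $[-\frac12,\frac12]$. Take any sequence of laws with variances $\sigma^2\ge\eps$, and let $m=\mu-h\sigma/\sqrt N$. By Donsker's theorem, the law of large numbers, and $\ln(1+x)=x-x^2/2+O(|x|^3)$, the log wealth process converges in law to that of the elementary strategy under $\PP_h$.

Also place capital $\eps/2$ on each of the constant bets $\pm N^{-1/2}$. These exclude all $m$ farther than $C/\sqrt N$ from the sample mean. By Hoeffding's inequality, the probability of $m\in C_n(\delta)$ is then at most $Ce^{-ch^2}$, so we may integrate the limit over $h$. For a fine enough approximation and large $N$, the standardized half-width is at most $z^W(t,(1-3\eps)\delta)+\eps$. This holds at the chosen levels, uniformly over laws with variance at least $\eps$. Let $\eps\to0$ and let the levels exhaust the rationals, both slowly with $N$. Monotonicity in $\delta$ completes the proof.
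\end{proof}

Next, we record some properties of $\bP$. Define
\[
H_s=B_s/s,\qquad M_s=\int e^{hB_s-h^2s/2}\,dh=\sqrt{2\pi/s}\;e^{sH_s^2/2}~.
\]

\begin{lemma}
\label{lem:flat}
\emph{(i)} For a positive stopping time $\tau$ and $E\in\F_\tau$, we have $\bP(E)=\E_0[M_\tau;E]$.

\emph{(ii)} Under $\bP$, each $H_t$ is distributed according to Lebesgue measure. Independently of it, $H_s-H_t$ is a two-sided Brownian motion in the clock $1/s-1/t$.

\emph{(iii)} Given $H_t$, the process $sM_s$ is a martingale under $\bP$ as $s$ decreases from $t$.

\emph{(iv)} Every Brownian strategy satisfies $\bP(|H_t|\le\theta,\ W^*_t\ge x)\le\sqrt{2\pi/t}\;e^{t\theta^2/2}/x$.
\end{lemma}
\begin{proof}
For (i), apply optional stopping for each $h$ and integrate. By time inversion, under $\PP_h$ the process $H_s-h$ is a Brownian motion in the clock $r=1/s$. Integrating over $h$ gives (ii). Then (iii) follows from $sM_s=\int e^{aH_s-a^2r/2}\,da$. Part (iv) is (i) together with Ville's inequality.
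\end{proof}

\subsection{Proof of Theorem~\ref{thm:test}}
\label{sec:proof_test}

The main step is the following lemma, in which all constants are universal.

\begin{lemma}
\label{lem:local}
For every Brownian strategy there are $g_1,g_2,\dots\ge0$ with $\sum_jg_j\le C$ such that
\[
\bP\big(B_1^2\le2j,\ W_1^*\ge x\big)\le C/\sqrt j\qquad\text{whenever }x\ge x_j:=\sqrt j\,e^j\,(g_j+j^{-2})~.
\]
\end{lemma}
\begin{proof}
Let $Z=B_1$ and $J=1+H_{1/2}^2$. For $i\ge1$, put $s_i=\max\{\frac12,(1+i/J)^{-1}\}$. These are stopping times, because they are $\F_{1/2}$-measurable and at least $1/2$. Define
\[
E_{j,i,k}=\big\{|H_{s_i}^2/2-j|\le2k\big\},\qquad
g_j=\sum_{k\ge1}\sum_{i=1}^ke^{-k/14}\,\E_0[W_{s_i};E_{j,i,k}]~.
\]
For fixed $i$ and $k$, a path lies in at most $4k+1$ of the events $E_{j,i,k}$. Since $\E_0W_{s_i}\le1$, we get $\sum_jg_j\le\sum_kk(4k+1)e^{-k/14}<\infty$.

Fix $j$ and $x\ge x_j$. By Lemma~\ref{lem:flat}(iv), the paths with $Z^2\le j$ contribute at most $Ce^{j/2}/x\le C/\sqrt j$. For the remaining paths, put $d=\lfloor j-Z^2/2\rfloor\in[0,j/2)$. Write $s=1/(1+r)$, and call such a path \emph{regular} if
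\[
|H_s-Z|\le\frac{jr+d}{8\sqrt j}\qquad\text{for all }r\in[0,1]~.
\]
The values of $Z$ with a given $d$ have measure at most $2/\sqrt j$. Given $Z$, the formula for a Brownian motion crossing a line bounds the probability of an irregular path by $2e^{-d/32}$. So irregular paths contribute at most $C/\sqrt j$.

On a regular path, $|H_s-Z|\le3\sqrt j/16$ for $s\in[\frac12,1]$. This gives
\[
|H_{1/2}|\le1.61\sqrt j,\qquad j/2\le J\le4j,\qquad |H_s^2-Z^2|/2\le(jr+d)/5~.
\]
By the first bound and Lemma~\ref{lem:flat}(iv), regular paths with $W^*_{1/2}\ge x$ contribute at most $Ce^{0.65j}/x\le C/\sqrt j$. By the third bound and the identity $\frac{j-d}{1+r}=j-\frac{jr+d}{1+r}$,
\[
M_s\le4\exp\big(j-0.3(jr+d)\big)\qquad\text{for }s\in[\tfrac12,1]~.
\]

Suppose that a regular path has $W_s\ge x$ at some $s\in[\frac12,1]$. Put $i=\lfloor Jr\rfloor+1$ and $k=i+d$. Then $s\ge s_i$ and $jr\ge(i-1)/4$, so $M_s\le5e^{j-k/14}$. At time $s_i$ the value of $jr$ is at most $2i$, so
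\[
|H_{s_i}^2/2-j|\le d+1+(2i+d)/5\le2k~.
\]
Hence the path lies in $E_{j,i,k}\cap\{\tau\le1\}$, where $\tau$ is the first time $s\ge s_i$ at which both $W_s\ge x$ and $M_s\le5e^{j-k/14}$. By Lemma~\ref{lem:flat}(i) and optional stopping,
\[
\bP(E_{j,i,k},\,\tau\le1)\le5e^{j-k/14}\,\PP_0(E_{j,i,k},\,\tau\le1)\le\frac{5e^{j-k/14}}x\,\E_0[W_{s_i};E_{j,i,k}]~.
\]
Summing over $i\le k$ gives $5e^jg_j/x\le5/\sqrt j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
(a) We have $\bP(B_1^2\le2j)=2\sqrt{2j}$. So, for $x\ge x_j$, Lemma~\ref{lem:local} gives $z^W(1,1/x)\ge\sqrt{2j}-C/\sqrt j$, and hence $2\bPhi(z^W(1,1/x))\le Ce^{-j}/\sqrt j$. Since $x_j\to\infty$, every $x\ge x_1$ lies in some $[x_j,x_{j+1})$. Therefore
\[
\int_1^\infty2\bPhi\big(z^W(1,1/x)\big)\,dx\le x_1+C\sum_j\frac{e^{-j}}{\sqrt j}\,x_{j+1}\le C~.
\]
Substitute $x=1/\delta$ and use Lemma~\ref{lem:transfer}(a). For every $\eps\in(0,1)$ and all large $N$, we obtain $\int_\eps^12\bPhi(z_N(\delta)+\eps)\delta^{-2}d\delta\le C_0$. Apply Fatou's lemma in $N$ and then let $\eps\to0$.

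(b) Let $p=2\bPhi(|B_1|)$ and $Y=\sup\{1/\delta:p\le\alpha(\delta)\}$, with $\sup\emptyset=0$. Then $\E_0Y\le\alpha(1)+\int_1^\infty\alpha(1/x)\,dx<1$. So there are $\eps>0$ and a Brownian strategy with $W_1\ge(1+\eps)Y$. It reaches $(1+\eps)/\delta$ whenever $p\le\alpha(\delta)$. Apply Lemma~\ref{lem:transfer}(b).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:two}}

Suppose that $\eta(\delta)\ge1$. Let $E=\{M_1\ge a\}$ be the two-sided Gaussian rejection region with $\PP_0(E)=\delta$. Lemma~\ref{lem:transfer}(a) gives a sequence of Brownian strategies and events $R=\{W_1^*\ge(1-o(1))/\delta\}$ with $\bP(R^c)\le2z(\delta)+o(1)\le\bP(E^c)+o(1)$. Also, $\PP_0(R)\le\delta+o(1)$. The Neyman--Pearson identity
\[
\E_0\big[|M_1-a|;E\triangle R\big]=\bP(R^c)-\bP(E^c)+a\big(\PP_0(R)-\delta\big)
\]
forces $\eta(\delta)=1$ and $\PP_0(E\triangle R)\to0$.

Since $\PP_0(E^c\mid\F_{1/2})$ is a fixed positive function of $B_{1/2}$, the probability of reaching the threshold by time $1/2$ tends to zero. Ville's inequality from time $1/2$ then gives $W_{1/2}\ge\PP_0(E\mid\F_{1/2})/\delta$, up to an error that vanishes in $L^1$. The right side has mean one and tends to $1/\delta$ as $|B_{1/2}|\to\infty$. For two different levels, the maximum of the two right sides therefore has mean above one. This contradicts $\E_0W_{1/2}\le1$. \qed

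\subsection{Proof of Theorem~\ref{thm:finite}}

Let $\E$ include the average over independent uniform $\mu$ and $m$. For a strategy, Fubini's theorem gives $\mathcal A=\E\ln W_N^*(m)$. Let $R_i$ be the likelihood ratio of Bernoulli$(\mu)$ to Bernoulli$(m)$ on $i$ samples. Then $\E\ln R_N=N\iint\mathrm{KL}(\mu,m)\,d\mu\,dm=N/2$.

Put $V_i=W_i(m)/R_i$ and $n=\lfloor N/2\rfloor$. Given $\mu$ and $m$, the process $V$ is a martingale. So are $R_i/R_n$ and $R_i/R_N$ as $i$ decreases. By Ville's inequality, each of the four ratios
\[
V_n^*,\qquad \max_{n\le i\le N}V_i/V_n,\qquad R_n^*/R_n,\qquad R_N^*/R_N
\]
has expected logarithm at most one, with the convention $0/0=1$. All four are at least one, and $W_N^*/R_N$ is at most their product times $\max\{R_n/R_N,V_n\}$. By Jensen's inequality,
\[
\mathcal A\le\frac N2+4+2\ln\Big(\E\sqrt{R_n/R_N}+\E\sqrt{V_n}\Big)~.
\]
The Bhattacharyya coefficient of the two Bernoulli laws is at most $e^{-(\mu-m)^2/2}$. Hence $\E\sqrt{R_n/R_N}\le\sqrt{4\pi/N}$.

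For the other term, fix $m$. Let $Q_k$ be the probability of $k$ ones under the law with density $W_n(m)$ with respect to Bernoulli$(m)$ sampling. The binomial probability of $k$ ones is $\rho_k(\mu)/(n+1)$, where $\rho_k$ is a Beta density with variance at most $s^2=1/(4(n+3))$. The Cauchy--Schwarz inequality with weight $1+(\mu-\bar\mu)^2/s^2$, where $\bar\mu$ is the mean of $\rho_k$, gives $\int\sqrt{\rho_k}\le\sqrt{2\pi s}$. Two more applications of it give
\[
\int_0^1\E^\mu\sqrt{V_n}\,d\mu\le\sum_{k=0}^n\sqrt{\frac{Q_k}{n+1}}\int\sqrt{\rho_k}\le\sqrt{2\pi s}\le2.11\,N^{-1/4}~.
\]
The two terms sum to at most $5.66\,N^{-1/4}$, which proves the first claim.

Let $\hat\mu$ be the sample mean. On Bernoulli data, PRECiSE-CO96 excludes every $m$ for which $N\,\mathrm{KL}(\hat\mu,m)-\ln(1/\delta)$ exceeds $\ln\frac{\sqrt\pi\,\Gamma(N+1)}{\Gamma(N+1/2)}\le\ln(2\sqrt N)$ \citep[Theorem~1, Proposition~1, and Algorithm~1]{OJ}. The second claim follows from convexity of $\mathrm{KL}(\cdot,m)$.

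For Clopper--Pearson, $\mathcal A=\E[-\ln p]$, where $p$ is twice the smaller binomial tail, capped at one. Write $b_m$ for the Binomial$(N,m)$ probability of the observed count. Bounding the tail by a geometric series gives $p\le2b_m/|\hat\mu-m|$. Moreover, $b_m=b_\mu/R_N$ and $b_\mu\le(N\mu(1-\mu))^{-1/2}$. Finally, $\E\ln|\hat\mu-m|\ge-1-\ln2$ and $\E\ln(\mu(1-\mu))=-2$. Together these give $\mathcal A\ge\frac N2+\frac12\ln N-2-2\ln2$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

We begin with two lemmas that produce the constants $c_K$.

\begin{lemma}
\label{lem:epochs}
Let $V$ be a continuous supermartingale on $[t_0,t_K]$, bounded away from zero, with $\E V_{t_0}\le1$. Let $\widehat V_i$ be its maximum on $[t_{i-1},t_i]$. Then $\min_{1\le i\le K}\E\ln\widehat V_i\le c_K$.
\end{lemma}
\begin{proof}
For $x\ge1$, optional stopping gives
\[
x\,\PP\big(\widehat V_i\ge xV_{t_{i-1}}\big)+\E\big[V_{t_i}/V_{t_{i-1}};\ \widehat V_i<xV_{t_{i-1}}\big]\le1~.
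\]
Integrate against $dx/x^2$ on $[1,\infty)$. With $a_i=\E\ln(\widehat V_i/V_{t_{i-1}})$, we get $a_i+\E[V_{t_i}/\widehat V_i]\le1$. Hence $a_i<1$, and by Jensen's inequality $v_i=\E\ln V_{t_i}$ satisfies
\[
v_i-v_{i-1}\le a_i+\ln(1-a_i)~.
\]
Let $v$ be the minimum in the statement and $d_i=v-v_i$. Then $d_{i-1}\le a_i$, and in particular $d_{K-1}\le c_1$. The function $a+\ln(1-a)$ is decreasing on $[0,1)$. So, if $d_{i-1}>0$, then $d_i\ge-\ln(1-d_{i-1})$, that is, $d_{i-1}\le1-e^{-d_i}$. Backward induction gives $d_i\le c_{K-i}$ for $i<K$. As $v_0\le0$, we conclude that $v\le d_0\le c_K$.
\end{proof}

\begin{lemma}[Betting on records]
\label{lem:record}
Let $\omega$ be a standard Brownian motion, $y_s=\omega_s+s/2$, $\gamma\in[0,1]$, and $\eps>0$. For all large $A$, there are a continuous nonnegative local martingale $U$ on $[0,A]$ in the filtration of $\omega$, and a random time $g\le A$, such that $U_0=1$ and
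\[
U_g\ge1,\quad U_A=(1-\gamma)U_g,\quad \E\ln U_g\ge\gamma-\eps,\quad y_g-y_A\ge-1,\quad \E[y_g-y_A]\ge1-\eps~.
\]
\end{lemma}
\begin{proof}
Let $d\in(0,1)$, and let $\tau_k$ be the hitting time of $kd$ by $y$. On $\{\tau_k<A\}$, put $p_k=\PP(\tau_{k+1}\le A\mid\F_{\tau_k})\in(0,1)$ and
\[
U_s=U_{\tau_k}\Big(1-\gamma+\gamma\,\frac{\PP(\tau_{k+1}\le A\mid\F_s)}{p_k}\Big),\qquad\tau_k\le s\le\min\{\tau_{k+1},A\}~.
\]
Let $k^*$ be the last index with $\tau_k<A$, and let $g=\tau_{k^*}$. The first two properties are immediate. Given $\F_{\tau_k}$, the event $k^*=k$ has probability $1-p_k$. So
\[
\E\ln U_g=\sum_k\E\Big[p_k\ln\Big(1+\gamma\frac{1-p_k}{p_k}\Big);\tau_k<A\Big]=\E\,\psi(p_{k^*}),
\qquad\psi(p)=\frac p{1-p}\ln\Big(1+\gamma\frac{1-p}p\Big).
\]
The time $g$ is no later than the time at which $y$ attains its maximum on $[0,A]$, and that time is almost surely less than $A$. Hence $p_{k^*}\to1$ as $d\to0$. Since $0\le\psi\le\gamma$ and $\psi(1-)=\gamma$, we get $\E\ln U_g\to\gamma$. Finally, $y_g\ge y_A^*-d$. By time reversal, $y_A^*-y_A$ increases in law to a standard exponential variable as $A\to\infty$.
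\end{proof}

\paragraph{A reference strategy}
Fix a small $\eps>0$ and let $S=[\sqrt{2u_1},\sqrt{2u_2}]$. Choose a smooth, even, positive probability density $f_1$ with bounded logarithmic derivative, such that on $S$ its ratio to $vq(v^2/2)/(2\kappa)$ lies in $[1-\eps,1+\eps]$. It gives mass at least $1-\eps$ to $S\cup(-S)$. Define
\[
f(\theta)=\frac{f_1(\theta/\sqrt L)}{\sqrt L},\qquad\lambda_t(\theta)=\frac{t\theta^2}2+\ln\big(f(\theta)\sqrt{2\pi/t}\big)~.
\]
From now on, limits are as $L\to\infty$, and constants may depend on everything except $L$. Note that $|(\ln f)'|\le C/\sqrt L$. For fixed $b$ and $\theta=v\sqrt L$, uniformly for $v$ in compact subsets of $(0,\infty)$,
\begin{equation}
\label{eq:dictionary}
Lt\cdot2\bPhi(\theta\sqrt t)\,e^{\lambda_t(\theta)+b}\to\frac{2e^bf_1(v)}v,\qquad\frac{\lambda_t(\theta)+b}{Lt}\to\frac{v^2}2~.
\end{equation}
On $S$, the first limit is $e^bq(v^2/2)/\kappa$ up to a factor $1\pm\eps$. So the problem is to find the largest $b$ for which
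\begin{equation}
\label{eq:goal}
\bP\big(\ln W^*_t<\lambda_t(\theta)+b\big)\le2\theta
\end{equation}
can hold for all $\theta$ in the relevant range and at all looks.

Let $t_0=t_1/2$. Define $\Lambda_s=f(H_{t_0})M_s$ for $s\ge t_0$, and $\Lambda_s=\E_0[\Lambda_{t_0}\mid\F_s]$ before. By Lemma~\ref{lem:flat}, $\Lambda$ is a Brownian strategy. It is the density process of the probability measure $\Q=f(H_{t_0})\,\bP$.

\paragraph{Part (a)}
Suppose that a family of designs attains $q$ at all $K$ looks, with $\kappa>e$. For each $L$, apply Lemma~\ref{lem:transfer}(a) with a small enough error, at an $N$ for which $z_N\le z+1/L$ on a fine finite grid of levels. By monotonicity in $\delta$, the resulting Brownian strategies attain $q$ on compact subsets of $(u_1,u_2)$. Mix them with $\Lambda$, giving $\Lambda$ the weight $\eps$, and call the result $W$.

Choose a compact interval $S'$ in the interior of $S$ such that $f_1$ gives mass at least $1-2\eps$ to $S'\cup(-S')$. Let $\Theta=\sqrt L\,S'$ and $b=\ln\kappa-3\eps$. By \eqref{eq:dictionary}, inequality \eqref{eq:goal} holds for large $L$, all $\theta\in\Theta$, and all looks. The process $V=W/\Lambda\ge\eps$ is a $\Q$-supermartingale. We will show that, for each $i$,
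\begin{equation}
\label{eq:each}
\liminf_{L\to\infty}\E_\Q\ln\widehat V_i\ge(1-2\eps)b-1+2\eps\ln\eps~.
\end{equation}
Lemma~\ref{lem:epochs} and $\eps\to0$ then give $\ln\kappa\le1+c_K$.

\emph{Step 1: averaging over levels.}
Fix $i$, and write $t=t_i$, $H=H_t$, $\lambda=\lambda_t$, and $G=\ln W_t^*-\lambda(H)-b$. For large $L$, the even function $\lambda$ is increasing on $[1,\infty)$. For $\theta\in\Theta$, the right side of \eqref{eq:goal} thus equals $\bP(\lambda(H)<\lambda(\theta))$. Define $\varphi(\lambda(\theta))=f(\theta)$ for $\theta\in\Theta$, and $\varphi=0$ outside $\lambda(\Theta)$. Integrating \eqref{eq:goal} against $\varphi$ gives
\begin{equation}
\label{eq:average}
\int\Big(\int_{\lambda(H)}^{\lambda(H)+G}\varphi(\ell)\,d\ell\Big)\,d\bP\ge0~.
\end{equation}
The inner integral is nonpositive when $|H|>\max\Theta$. So we may restrict \eqref{eq:average} to $|H|\le\max\Theta$, where $\sup\varphi\le C/\sqrt L\le Cf(H)$.

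\emph{Step 2: removing exceptional paths.}
Call such a path \emph{good} if
\[
|H|\ge L^{1/4},\qquad\max_{t_0\le s\le t}|H_s-H|\le\ln L,\qquad\ln W_s^*\le sH_s^2/2+2\ln L\ \text{ for }s\in\{t_{i-1},t\}~.
\]
Apply Lemma~\ref{lem:flat}(iv) to each of the $O(L)$ unit ranges of $sH_s^2/2$. For both values of $s$, this gives
\[
\bP\big(|H_s|\le2\max\Theta,\ \ln W_s^*>sH_s^2/2+y\big)\le CLe^{-y}~.
\]
With Lemma~\ref{lem:flat}(ii), it follows that the paths that are not good have measure $O(L^{1/4})$. Since $G\le\ln W_t^*-tH^2/2+C\ln L$, the same tail bound shows that the integral of $\max\{G,0\}$ over them is $O(L^{1/4}\ln L)$. As $\sup\varphi\le C/\sqrt L$, inequality \eqref{eq:average} holds up to $o(1)$ when restricted to good paths.

\emph{Step 3: bounding the gain.}
On good paths, $f(H_{t_0})=(1+o(1))f(H)$ uniformly. They also satisfy $W^*_{t_{i-1}}<\eps\Lambda_t\le W_t$, so $W_t^*$ is attained in $[t_{i-1},t]$. For $t_0\le s\le t-L^{-1/8}$, we have
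\[
\ln(M_s/M_t)\le-L^{-1/8}H^2/2+C|H|\ln L<0~.
\]
Hence, with $D=\ln\max_{t_0\le s\le t}\frac{sM_s}{tM_t}\ge0$,
\[
G\le G':=\ln\widehat V_i+D-b+o(1)~.
\]
The inner integral in \eqref{eq:average} is nondecreasing in $G$, so we may replace $G$ by $G'$.

By Lemma~\ref{lem:flat}(iii), $\bP(D>y\mid H)\le e^{-y}$. Also, $\Q(\ln\widehat V_i>y)\le e^{-y}$ and $\widehat V_i\ge\eps$. Thus $G'$, restricted to good paths, is uniformly integrable under $\Q$. The inner integral is at most $Cf(H)|G'|$ in absolute value. When $G'$ is bounded and $|H|$ is not within distance one of an endpoint of $\Theta$, it equals $f(H)G'(\mathbf 1\{|H|\in\Theta\}+o(1))$. Consequently, the event $E=\{\text{good},\ |H|\in\Theta\}$ satisfies
\[
\E_\Q[G';E]\ge-o(1),\qquad\Q(E)\ge1-2\eps-o(1),\qquad\E_\Q[D;E]\le1+o(1)~.
\]
Outside $E$ we have $\ln\widehat V_i\ge\ln\eps$. This proves \eqref{eq:each}.

\paragraph{Part (b)}
Put $\gamma_i=c_{K-i+1}$, so that $\ln(1-\gamma_i)=-\gamma_{i+1}$ for $i<K$. Take $A$ large enough for Lemma~\ref{lem:record}, and write $x=H_{t_0}$.

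If $|x|<\frac12\sqrt L\min S$, set $V=1$. Otherwise, let the $i$-th \emph{window} consist of the times $s$ with
\[
\frac1s=\frac1{t_i}+\frac{A-v}{(xt_i)^2},\qquad0\le v\le A~.
\]
For large $L$ the windows are disjoint and later than $t_0$. Let $\omega^i_v$ be $xt_i$ times the increment of $H$ from the start of window $i$. By Lemma~\ref{lem:flat}(ii), given $\F_{t_0}$, the $\omega^i$ are independent standard Brownian motions under both $\bP$ and $\Q$. Let $(y^i,U^i,g_i)$ be given by Lemma~\ref{lem:record} for $\omega^i$ and $\gamma_i$. Let $V$ start at one, stay constant outside the windows, and be multiplied by $U^i$ during window $i$. It is a $\Q$-local martingale, so $W=\Lambda V$ is a Brownian strategy.

Fix a look $t=t_i$, and let
\[
G=y^i_{g_i}-y^i_A+\ln U^i_{g_i}+\sum_{j<i}\ln U^j_A~.
\]
This variable is bounded below. The sum $\gamma_i+\sum_{j<i}(\gamma_j+\ln(1-\gamma_j))$ telescopes to $c_K$, so $\E G\ge1+c_K-(K+1)\eps$. Put $b=1+c_K-(K+2)\eps$, and truncate $G$ at a large constant while keeping $\E G>b$. We prove \eqref{eq:goal} uniformly for $\theta/\sqrt L$ in a neighborhood of $S$. By symmetry, it suffices to integrate the conditional probability of the event in \eqref{eq:goal} over $x>0$ and bound the result by $\theta$.

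For $x<\theta-2\ln L$, bound the probability by one.

For $x>\theta+2\ln L$, suppose that $|H_s-x|\le(x-\theta)/2$ on $[t_0,t]$. Window $i$ starts at time $t-O(x^{-2})$, and at that time $V\ge c$. So $\ln W$ is then at least $\lambda_t(\theta)+c\,\theta(x-\theta)-C$, which exceeds $\lambda_t(\theta)+b$. The supposition fails with probability at most $2e^{-c(x-\theta)^2}$. These values of $x$ therefore contribute $o(1/\theta)$.

For $|x-\theta|\le2\ln L$, write
\[
H_t-x=\Big(\frac1{t_0}-\frac1t-\sum_{j\le i}\frac A{(xt_j)^2}\Big)^{1/2}\xi+\sum_{j\le i}\frac{\omega^j_A}{xt_j},
\]
where $\xi$ is standard Gaussian and independent of the $\omega^j$. The joint law of $\xi$ and the $\omega^j$ does not depend on $x$, so we use the same variables for all $x$. Let $\Delta$ be the right side with $x$ replaced by $\theta$. It has mean zero. Outside an event of probability $o(L^{-2})$, both $|\Delta|$ and all $|\omega^j_v|$ are at most $\ln L$. In that case $H_t=x+\Delta+o(1/\theta)$. Moreover, at the time $s$ in window $i$ that corresponds to $v=g_i$,
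\[
\ln\frac{M_s}{M_t}=-\frac{H_t}x\big(\omega^i_A-\omega^i_{g_i}\big)-\frac{H_t^2}{x^2}\,\frac{A-g_i}2+o(1)=y^i_{g_i}-y^i_A+o(1)~.
\]
It follows that $\ln W_t^*\ge\lambda_t(\theta)+t\theta(x+\Delta-\theta)+G-o(1)$, with a uniform error. The event in \eqref{eq:goal} thus requires
\[
x<\theta-\Delta+\frac{b-G+o(1)}{t\theta}~.
\]
The right side does not depend on $x$ and lies within $2\ln L$ of $\theta$. By Fubini's theorem, the three ranges of $x$ together contribute at most $\theta+(b-\E G+o(1))/(t\theta)\le\theta$.

This proves \eqref{eq:goal}. If $\kappa<e^{1+c_K}$ and $\eps$ is small, then $(1-\eps)e^b>\kappa$. Now \eqref{eq:dictionary} and Lemma~\ref{lem:transfer}(b) give designs that attain $q$.

\paragraph{Part (c)}
The Brownian portfolio with prior $f$ has wealth $\int e^{hB_s-h^2s/2}f(h)\,dh$. Because $|(\ln f)'|\le C/\sqrt L$, this equals $(1+o(1))f(H_s)M_s$, uniformly for $s$ bounded away from zero. So the estimates of Part (b) apply at any look $t$, with $V=1$ and $G=y_g-y_A$. They give \eqref{eq:goal} for every $b<1$.

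On the data, let $F$ be the law of $h/(\sigma(m)\sqrt N)$, clipped to $[-\frac12,\frac12]$, where $h$ has density $f$ and $\sigma$ is extended by constants outside $I$. The wealth from any bounded range of $h$ converges to its Brownian counterpart, as in the proof of Lemma~\ref{lem:transfer}(b). The mass on $1\le|h|\le2$ plays the role of the two constant bets in that proof. So the conclusion of that lemma holds for this portfolio at every look, and \eqref{eq:dictionary} completes the proof. \qed

\section{Numerical Evaluation}
\label{sec:num}

The table evaluates the constants of Theorem~\ref{thm:sharp} from their recursion. The last row is the largest factor by which the efficiency of a portfolio can be improved at all $K$ looks. These are limiting values, and we report no simulations.

\begin{center}
\begin{tabular}{l|cccccc}
Number of looks $K$ & 1 & 2 & 3 & 5 & 10 & $\infty$\\\hline
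$c_K$ & 1 & 0.632 & 0.469 & 0.312 & 0.172 & 0\\
Total efficiency $e^{1+c_K}$ & 7.39 & 5.11 & 4.34 & 3.71 & 3.23 & 2.72\\
Gain over portfolios $e^{c_K}$ & 2.72 & 1.88 & 1.60 & 1.37 & 1.19 & 1
\end{tabular}
\end{center}

\section{Discussion}
\label{sec:disc}

Over a wide range of small levels, portfolios with a suitable prior are within a factor $e$ in efficiency of the best single strategy. They become optimal as the number of looks grows. To do substantially better, one must let the bets depend on $\delta$, or give up the threshold $1/\delta$ in \eqref{eq:sets} and with it the reading of the evidence as wealth.

\paragraph{How large is the effect?}
It is a logarithmic factor in the level, and so a second-order term in the width. Theorems~\ref{thm:test} and~\ref{thm:sharp} take $N\to\infty$ first, and only Theorem~\ref{thm:finite} is a finite-sample bound. All three measure size by Lebesgue measure, so the lower bounds also hold for enclosing intervals. We do not claim that the sets obtained by betting on records are intervals.

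\paragraph{What is the best constant in the integral test?}
We have not determined it. Theorem~\ref{thm:sharp} shows that $C_0\ge e^2$ and that $e^2$ is sharp for slowly varying profiles. It remains open whether a profile that varies quickly with the level can collect more.

\end{document}
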